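# Borel-Tanner mixtures, superspreading, and the limits of empirical Bayes estimation of the reproduction number

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We prove that the total progeny of a branching process with $r$ ancestors and negative binomial offspring of dispersion $k$ is exactly a mixture of Borel-Tanner distributions if and only if $k\ge 1/(6r(r+1))$. In this range, sizes of outbreaks with $r$ ancestors cannot separate superspreading from variation of the reproduction number between outbreaks, and no empirical Bayes estimator is asymptotically optimal under both explanations. At a small distance $\varepsilon$ beyond the threshold, detecting superspreading in a subcritical process takes $\exp\{\Theta(\varepsilon^{-1/2})\}$ outbreaks. For reproduction numbers at most one, we show that two different numbers of ancestors, under a common prior, remove the obstruction.

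## 1. INTRODUCTION

A Galton-Watson process with $r$ ancestors and Poisson$(\theta)$ offspring has total progeny $X$ with the Borel-Tanner distribution

$$p_0(x|\theta,r)=a_r(x)\theta^{x-r}e^{-\theta x},\qquad a_r(x)=\frac{rx^{x-r-1}}{(x-r)!}\qquad(x=r,r+1,\ldots).\tag{1}$$

In disease surveillance $X$ is the size of an outbreak and $\theta$ is its reproduction number, see Farrington et al. [4]. Yanev [16] lets $\theta$ vary between outbreaks according to an unknown prior and constructs asymptotically optimal empirical Bayes estimators under LINEX loss. Liang [9] and Yanev and Colson [17] treat squared-error loss. These estimators leave the prior free but take the Poisson offspring law for granted.

Epidemiologists commonly make the opposite choice. They keep $\theta$ fixed and allow superspreading, modeled by negative binomial offspring with dispersion $k$, see Lloyd-Smith et al. [11]. Estimating $k$ from outbreak sizes is now standard, see Nishiura et al. [12], Blumberg and Lloyd-Smith [1], Kucharski and Althaus [7], and Tran-Kiem and Bedford [14]. We ask whether the data can tell these two kinds of heterogeneity apart. The question recalls Feller's distinction between true and apparent contagion [5].

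Put $\alpha=1/k$, so that the offspring generating function is $\{1+\alpha\theta(1-v)\}^{-1/\alpha}$. By Dwass [3], $P(X=x)$ is $r/x$ times the probability that $x$ individuals have $x-r$ children in all. This gives the known formula [1, 12]

$$p_\alpha(x|\theta,r)=a_r(x)\prod_{j=0}^{x-r-1}\Big(1+\frac{\alpha j}{x}\Big)\,\theta^{x-r}(1+\alpha\theta)^{r-x-x/\alpha}.\tag{2}$$

Expressions at $\alpha=0$ are read as limits, so (2) includes (1). For $\theta>1$ the remaining mass is at $x=\infty$. For a prior $G$ write $m_{\alpha,G}(x|r)=\int p_\alpha(x|\theta,r)\,dG(\theta)$. We call $m_{0,G}$ a Borel-Tanner mixture.

Our main result, Theorem 1 in Section 2, determines exactly when (2) is a mixture of laws with another dispersion. For one ancestor, (2) is a Borel-Tanner mixture if and only if $k\ge1/12$, whatever the value of $\theta>0$. This range contains the point estimates for monkeypox and MERS in [1] and [7]. To our knowledge the representation is new. Sufficiency is proved by writing the logarithm of a gamma ratio as a Laplace transform, a classical device, see Karp and Prilepkina [6]. Related moment representations for Fuss-Catalan numbers are in Liu and Pego [10].

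Section 3 concerns subcritical processes. It finds the difficulty of detection just beyond the threshold, and shows that weak superspreading of any bounded form is hidden to all orders. In Section 4 we bound the regret risk away from zero. Section 5 shows that, for reproduction numbers at most one, sampling with two numbers of ancestors as in [16] identifies the dispersion and restores asymptotic optimality. Section 6 gives numerical examples.

## 2. REPRESENTATION AS A MIXTURE

Fix $r\ge1$ and put $K=6r^2+6r+1$. For $\alpha\ge0$ let $\bar\alpha=\alpha/(1+\alpha)$ and

$$u_\alpha(\theta)=\frac{(1+\alpha)\theta}{1+\alpha\theta},\qquad t_\alpha(\theta)=\theta\Big(\frac{1+\alpha}{1+\alpha\theta}\Big)^{1+1/\alpha}.$$

Thus $u_0(\theta)=\theta$ and $t_0(\theta)=\theta e^{1-\theta}$. Since $(\ln t_\alpha)'=(1-\theta)/\{\theta(1+\alpha\theta)\}$, the function $t_\alpha$ increases from 0 to 1 on $[0,1]$ and decreases to 0 on $[1,\infty)$.

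We use Binet's formula: $\Gamma(z)=\sqrt{2\pi}\,z^{z-1/2}e^{-z+\mu(z)}$ for $\operatorname{Re}z>0$, where

$$\mu(z)=\int_0^\infty e^{-zs}\frac{b(s)}s\,ds,\qquad b(s)=\frac12-\frac1s+\frac1{e^s-1}=\sum_{i\ge1}\frac{2s}{s^2+4\pi^2i^2}.$$

Define

$$\psi_\alpha(s)=\sum_{j=1}^r(e^{j\bar\alpha s}-1)+b(\bar\alpha s)-b(\alpha s),\qquad M_\alpha(z)=\int_0^\infty e^{-zs}\frac{\psi_\alpha(s)}s\,ds\quad(\operatorname{Re}z>r\bar\alpha).$$

Then $M_0=0$, and for $\alpha>0$

$$e^{M_\alpha(z)}=e^{\mu(z/\bar\alpha)-\mu(z/\alpha)}\prod_{j=1}^r\frac z{z-j\bar\alpha}.\tag{3}$$

**Lemma 1** *For $\theta>0$ and $x\ge r$,*

$$p_\alpha(x|\theta,r)=A_\alpha(x)\,u_\alpha(\theta)^{-r}t_\alpha(\theta)^x,\qquad A_\alpha(x)=(1+\alpha)^{-1/2}a_r(x)e^{-x+M_\alpha(x)}.$$

**Proof** The case $\alpha=0$ is (1). For $\alpha>0$ we have $1/\bar\alpha=1+1/\alpha$. By Binet's formula and (3), the product in (2) equals

$$\frac{\Gamma(x/\bar\alpha)}{\Gamma(x/\alpha)\,(x/\alpha)^{x-r}\prod_{j=1}^r(x/\bar\alpha-j)}=(1+\alpha)^{x/\bar\alpha-r-1/2}\,e^{-x+M_\alpha(x)}.$$

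Substitute this in (2). $\Box$

**Lemma 2** *Let $\beta\ge0$, $C>0$ and $0<\tau\le1$. Let $\lambda$ be a positive measure on $[0,\infty)$ with $\int e^{-rs}d\lambda(s)<\infty$, and put*

$$q(x)=CA_\beta(x)\,\tau^x\exp\Big\{\int e^{-xs}d\lambda(s)\Big\}\qquad(x\ge r).$$

*Then $q(x)=\int p_\beta(x|\vartheta,r)\,dG(\vartheta)$ for a positive measure $G$ on $(0,1]$ of total mass $\sum_xq(x)$.*

**Proof** The exponential is the Laplace transform of $\nu=\delta_0+\sum_{j\ge1}\lambda^{*j}/j!$. Let $\vartheta(s)\in(0,1]$ solve $t_\beta(\vartheta)=\tau e^{-s}$. By Lemma 1,

$$q(x)=\int p_\beta(x|\vartheta(s),r)\;C\,u_\beta(\vartheta(s))^r\,d\nu(s).\tag{4}$$

Take for $G$ the image of $Cu_\beta(\vartheta(s))^rd\nu(s)$ under $\vartheta(\cdot)$. Summing over $x$ gives its mass. $\Box$

**Theorem 1** *Let $\alpha,\beta\ge0$ be distinct. The following are equivalent.*

*(i) $\beta<\alpha$ and $(1+\alpha)(1+\beta)\le6r^2+6r+1$.*

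*(ii) For some $\theta>0$ there is a prior $G$ on $[0,\infty)$ with $p_\alpha(\cdot|\theta,r)=m_{\beta,G}(\cdot|r)$.*

*(iii) For every prior $H$ on $[0,\infty)$ there is a prior $G$ on $[0,\infty)$ with $m_{\alpha,H}(\cdot|r)=m_{\beta,G}(\cdot|r)$. If $H$ is carried by $[0,1]$, so is $G$.*

*In particular, for $\alpha,\theta>0$, the law (2) is a Borel-Tanner mixture if and only if $\alpha\le6r(r+1)$.*

**Proof** Put $\ell(s)=\{\psi_\alpha(s)-\psi_\beta(s)\}/s$ and $\Phi=\exp(M_\alpha-M_\beta)$, so that $\ln\Phi$ is the Laplace transform of $\ell$. Since $b'(0)=1/12$,

$$\ell(0)=\frac{K(\bar\alpha-\bar\beta)-(\alpha-\beta)}{12}=\frac{\alpha-\beta}{12}\Big\{\frac K{(1+\alpha)(1+\beta)}-1\Big\},\tag{5}$$

and $\ln\Phi(x)=\ell(0)/x+O(x^{-2})$ as $x\to\infty$.

*(i) implies (iii).* Differentiate the series for $b$ and use $1-3y\le(1-y)/(1+y)^2\le1$ for $y\ge0$. This gives

$$\frac1{12}-\frac{y^2}{240}\le b'(y)\le\frac1{12}\qquad(y\ge0).$$

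Hence $\omega(y)=\sum_{j=1}^re^{jy}+b(y)$ satisfies

$$\omega'(y)\ge\frac{r(r+1)}2+y+\frac{y^2}2+\frac1{12}-\frac{y^2}{240}\ge\frac K{12}+y.$$

Now $s\ell(s)=\omega(\bar\alpha s)-\omega(\bar\beta s)-\{b(\alpha s)-b(\beta s)\}$. Therefore, whenever $\beta<\alpha$,

$$\ell(s)\ge\ell(0)+\tfrac12(\bar\alpha^2-\bar\beta^2)s\qquad(s\ge0).\tag{6}$$

Under (i) we have $\ell(0)\ge0$, so $\ell$ is positive on $(0,\infty)$ and has infinite integral.

Fix $\theta>0$. By Lemma 1, $p_\alpha(\cdot|\theta,r)$ has the form required in Lemma 2, with

$$d\lambda=\ell(s)\,ds,\qquad\tau=t_\alpha(\theta),\qquad C=\Big(\frac{1+\beta}{1+\alpha}\Big)^{1/2}u_\alpha(\theta)^{-r}.$$

If $\theta\le1$, the resulting measure $G_\theta$ has mass one, as required.

If $\theta>1$, its mass is $P(X<\infty)<1$. However, (4) remains true if, for $0<s\le T$, we take $\vartheta(s)$ to be the root of $t_\beta(\vartheta)=\tau e^{-s}$ that exceeds 1. At that root $u_\beta>1$. On $(0,\infty)$ the measure $\nu$ is absolutely continuous, with density at least $\ell$. So the total mass is continuous and strictly increasing in $T$, and tends to infinity. Exactly one $T=T(\theta)$ gives a probability measure $G_\theta$. The two laws then agree at every finite $x$, and hence also at $\infty$.

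Put $G_0=\delta_0$. The construction is measurable in $\theta$, and $G=\int G_\theta\,dH(\theta)$ satisfies (iii).

*(iii) implies (ii).* Take $H=\delta_\theta$.

*(ii) implies (i).* By Lemma 1 and the substitution $e^{-s}=t_\beta(\vartheta)/t_\alpha(\theta)$, there is a positive measure $\rho$ on the real line with

$$\Phi(x)=\int e^{-xs}d\rho(s)\qquad(x=r+1,r+2,\ldots).$$

Since $\Phi(x)\to1$, the measure $\rho$ is nonzero and is carried by $[0,\infty)$. Thus $\Phi(x)$ is nonincreasing along these integers, so $\Phi(x)\ge1$ and $\ell(0)\ge0$. By (5), it remains to exclude $\beta>\alpha$.

Suppose $\beta>\alpha$. The function $\Phi$ and the Laplace transform of $\rho$ are bounded and analytic in $\operatorname{Re}z>r+1$, and agree at the integers there. By the Blaschke condition on the zeros of a bounded analytic function, they coincide. By (3), $\Phi$ extends analytically to $\operatorname{Re}z>r\bar\alpha$ and vanishes at $z=r\bar\beta>r\bar\alpha$.

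Landau's theorem states that a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point [15, Ch. II, Theorem 5b]. So the transform of $\rho$ converges at $r\bar\beta$ and equals $\Phi(r\bar\beta)=0$. This contradicts $\rho\ne0$. $\Box$

For $0<\theta\le1$ the prior $G_\theta$ is explicit. It has a density on $(0,\vartheta_0)$ and an atom at the point $\vartheta_0\in(0,1]$, where

$$t_\beta(\vartheta_0)=t_\alpha(\theta),\qquad G_\theta(\{\vartheta_0\})=\Big(\frac{1+\beta}{1+\alpha}\Big)^{1/2}\Big(\frac{u_\beta(\vartheta_0)}{u_\alpha(\theta)}\Big)^r.\tag{7}$$

Theorem 1 also lists every dispersion compatible with the law (2), namely $\alpha$ itself and the values $\beta$ in (i). For $r=1$ and $k\ge1/(\sqrt{13}-1)\approx0.384$, these fill the interval $[0,\alpha]$. Since the size distributions are equal, they remain equal under any censoring or under-reporting that depends only on size.

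## 3. DISTANCE FROM THE BOREL-TANNER MIXTURES

For a distribution $p$, let $d(p)$ be the infimum of its total variation distance from $m_{0,G}(\cdot|r)$ over all priors $G$ on $[0,\infty)$. If $q$ is as in Lemma 2 with $\beta=0$, and $p$ has no mass at $\infty$, then normalizing $q$ shows that

$$d(p)\le\sum_x|q(x)-p(x)|.\tag{8}$$

In this section $c$ and $C$ denote positive constants that do not depend on $\varepsilon$, $N$ or $x$, and may change from line to line.

**Theorem 2** *Fix $r$ and $0<\theta<1$. Let $p=p_\alpha(\cdot|\theta,r)$ with $\alpha=6r(r+1)+\varepsilon$. For all sufficiently small $\varepsilon>0$,*

$$e^{-C/\sqrt\varepsilon}\le d(p)\le e^{-c/\sqrt\varepsilon}.$$

*Let $n(\varepsilon)$ be the least number of independent outbreaks for which some test of all Borel-Tanner mixtures against $p$ has both error probabilities at most $1/4$. Then $\ln n(\varepsilon)$ is of exact order $\varepsilon^{-1/2}$.*

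**Proof** Use $\ell$ with $\beta=0$. By (5), $\ell(0)=-\bar\alpha\varepsilon/12$, where $\bar\alpha\ge12/13$. Write $t=t_\alpha(\theta)$, which stays away from 0 and 1 as $\varepsilon\to0$.

*Upper bound.* By (6), $\ell(s)\ge\ell_0(s)=\frac12\bar\alpha^2(1-e^{-s}-\varepsilon)$, and

$$\int_0^\infty e^{-xs}\ell_0(s)\,ds=\frac{\bar\alpha^2}2\int_0^1y^{x-1}(1-y-\varepsilon)\,dy.$$

Let $y_i$ and $w_i>0$ be the nodes and weights of the $N$-point Gauss-Legendre rule on $[0,1]$. The rule is exact up to degree $2N-1$. Bruns' inequality [13, Theorem 6.21.2] gives $1-y_i\ge\sin^2\{\pi/(4N+2)\}\ge(2N+1)^{-2}$. Take the largest $N$ with $(2N+1)^{-2}\ge\varepsilon$. Then

$$d\lambda=(\ell-\ell_0)\,ds+\frac{\bar\alpha^2}2\sum_i\frac{w_i(1-y_i-\varepsilon)}{y_i}\,\delta_{-\ln y_i}$$

is a positive measure. Its Laplace transform equals $M_\alpha(x)$ for integers $r\le x<2N$, and differs from $M_\alpha(x)$ by at most 1 for all $x\ge r$.

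Replace $M_\alpha$ by this transform in Lemma 1, and call the result $q$. It has the form in Lemma 2 with $\beta=0$. So (8) gives

$$d(p)\le2\sum_{x\ge2N}p(x)\le Ct^{2N}\le e^{-c/\sqrt\varepsilon}.$$

*Lower bound.* The function $e^{M_\alpha}$ is the Laplace transform of the signed measure $\nu=\delta_0+\nu'(s)\,ds$, where $\nu'=\sum_{j\ge1}\ell^{*j}/j!$. Uniformly in small $\varepsilon$, the function $\ell$ is bounded and Lipschitz on $[0,1]$, and $\int e^{-rs}|\ell(s)|\,ds\le C$. Hence

$$\nu'(s)\le-\varepsilon/13+Cs\quad(0\le s\le1),\qquad\int_0^\infty e^{-rs}|\nu'(s)|\,ds\le C.$$

Let $U_{N-1}(\cos\varphi)=\sin N\varphi/\sin\varphi$ be the Chebyshev polynomial of the second kind. Consider the Jackson-type kernel

$$Q(y)=(1-y)^2\{U_{N-1}(\sqrt y)/N\}^{10}=\sum_{j=0}^{5N-3}Q_jy^j.$$

It is nonnegative on $[0,\infty)$ and vanishes at 1, and $|Q_j|\le C^N$. Putting $e^{-s}=\cos^2\varphi$, we find

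$$Q(e^{-s})\ge cs^2\quad(s\le N^{-2}),\qquad Q(e^{-s})\le Cs^2\min\{1,(N^2s)^{-5}\}\quad(s\le1),$$

and $Q(e^{-s})\le CN^{-10}$ for $s>1$. Consequently

$$\int e^{-rs}Q(e^{-s})\,d\nu(s)\le-c\varepsilon N^{-6}+CN^{-8}\le-N^{-8}$$

if $N=\lceil C_1/\sqrt\varepsilon\rceil$ with $C_1$ large enough.

Define $B(x)=Q_{x-r}t^{r-x}/A_0(x)$ for $r\le x\le r+5N-3$, and $B(x)=0$ otherwise. Then $|B|\le C^N$. By Lemma 1, under $p_0(\cdot|\vartheta,r)$ with any $\vartheta\ge0$,

$$EB(X)=e^{r(1-\vartheta)}Q\big(t_0(\vartheta)/t\big)\ge0.$$

Under $p$, on the other hand,

$$EB(X)=(1+\alpha)^{-1/2}\Big(\frac t{u_\alpha(\theta)}\Big)^r\int e^{-rs}Q(e^{-s})\,d\nu(s)\le-cN^{-8}.$$

Thus $d(p)\ge C^{-N}$.

By Chebyshev's inequality, a test based on the sample mean of $B$ succeeds with $C^N$ observations. Conversely, error probabilities at most $1/4$ require $n\,d(p)\ge1/2$. $\Box$

The negative binomial law corresponds to gamma distributed individual infectiousness. We next show that the difficulty is not peculiar to that choice.

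**Theorem 3** *Fix $r$, $0<\theta<1$ and a bounded random variable $Z$ with mean 0 and variance 1. Suppose each individual has Poisson offspring with mean $\theta(1+\varepsilon Z)$, with an independent copy of $Z$ for each individual. Let $p^\varepsilon$ be the law of the total progeny from $r$ ancestors. Then $d(p^\varepsilon)=O(\varepsilon^J)$ as $\varepsilon\downarrow0$, for every $J$.*

**Proof** Let $\bar Z$ be the average of $x$ independent copies of $Z$. Dwass' formula gives

$$p^\varepsilon(x)=p_0(x|\theta,r)\,Ee^W,\qquad W=(x-r)\ln(1+\varepsilon\bar Z)-x\theta\varepsilon\bar Z.$$

For complex $|\varepsilon|\le c/x$ we have $|W|\le1/4$, so $\ln Ee^W$ is analytic and bounded by 1. Cauchy's estimate gives, for an integer $J\ge1$ and $x\le\varepsilon^{-1/2}$,

$$\ln Ee^W=\sum_{j=1}^{2J}\lambda_j(x)\varepsilon^j+O(\varepsilon^J),$$

uniformly in $x$. Direct expansion yields $\lambda_1=0$ and

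$$\lambda_2(x)=\frac{(1-\theta)^2}2x-\frac12-r(1-\theta)+\frac{r(r+1)}{2x}.$$

We claim that each $\lambda_j$ is a linear combination of $x,1,x^{-1},x^{-2},\ldots$ with finitely many terms. We use the connectedness property of cumulants, see Leonov and Shiryaev [8]. The coefficient $\lambda_j$ is a finite sum of joint cumulants of $\bar Z^{m_1},\ldots,\bar Z^{m_i}$ with $m_1+\cdots+m_i=j$, each multiplied by a polynomial in $x$ of degree at most $i$.

Expand the powers of $\bar Z$ into monomials. A joint cumulant of $i$ monomials vanishes unless shared indices connect them, and then at most $j-i+1$ distinct indices occur. Counting the choices of indices, the cumulant of the powers is $x^{-j}$ times a polynomial in $x$ of degree at most $j-i+1$. The claim follows.

Negative powers of $x$ are Laplace transforms of powers of $s$. Therefore

$$\sum_{j\le2J}\lambda_j(x)\varepsilon^j=\kappa_1x+\kappa_0+\int_0^\infty e^{-xs}h(s)\,ds,\qquad h(s)=\varepsilon^2\Big\{\frac{r(r+1)}2+\varepsilon h_1(s)\Big\}.$$

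Here $\kappa_0,\kappa_1=O(\varepsilon^2)$, and $h_1$ is a polynomial whose degree and coefficients are bounded as $\varepsilon\to0$. Thus $h>0$ on $[0,\varepsilon^{-c}]$. Replacing $h$ by its positive part $h^+$ changes the integral by $O(\varepsilon^J)$, uniformly in $x\ge1$.

For small $\varepsilon$ we have $t_0(\theta)e^{\kappa_1}<1$, so Lemma 2 applies to

$$q(x)=p_0(x|\theta,r)\exp\Big\{\kappa_1x+\kappa_0+\int_0^\infty e^{-xs}h^+(s)\,ds\Big\}.$$

For $x\le\varepsilon^{-1/2}$ we have $q(x)/p^\varepsilon(x)=1+O(\varepsilon^J)$. For larger $x$, both $q(x)$ and $p^\varepsilon(x)$ are at most $C\{t_0(\theta)e^{C\varepsilon}\}^x$. Now apply (8). $\Box$

## 4. EMPIRICAL BAYES ESTIMATION WITH ONE NUMBER OF ANCESTORS

From now on all reproduction numbers lie in $[0,1]$. The loss of an estimate $\hat\theta$ is $L_\gamma(\hat\theta-\theta)$, where $L_\gamma(y)=e^{\gamma y}-\gamma y-1$ and $\gamma>0$. In the model $(\alpha,G)$ the Bayes rule is

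$$\theta_{\alpha,G}(x)=-\gamma^{-1}\ln E(e^{-\gamma\theta}\mid X=x).$$

Let $\theta_n$ estimate the reproduction number of a present outbreak of size $X$, using $X$ and independent past data. Conditioning on the data shows, as in [16], that its regret risk is

$$S_{\alpha,G}(\theta_n)=EL_\gamma\big(\theta_n-\theta_{\alpha,G}(X)\big).\tag{9}$$

Put $T_r(x)=(r+1)(1/r-1/x)$, which lies in $[0,2)$ for $x\ge r$.

**Lemma 3** *Let the offspring generating function $f$ satisfy $f(0)>0$ and $f'(1)\le1$. Then the total progeny $X$ from $r$ ancestors satisfies*

$$ET_r(X)=\int_0^1(r+1)v^r(\ln f)'(v)\,dv.$$

*For Poisson$(\theta)$ offspring this equals $\theta$.*

**Proof** The generating function $g$ of the progeny of one ancestor maps $(0,1)$ increasingly onto itself, and $g(z)=zf(g(z))$. Substituting $z=v/f(v)$ gives

$$E\frac1X=\int_0^1g(z)^r\frac{dz}z=\int_0^1v^r\Big\{\frac1v-(\ln f)'(v)\Big\}dv.\qquad\Box$$

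**Theorem 4** *Let $0<\alpha\le6r(r+1)$. Suppose the data are the sizes of any number of independent outbreaks, each with $r$ ancestors.*

*(a) A test that has level $\eta$ for all Borel-Tanner mixtures with priors on $[0,1]$ has power at most $\eta$ against $m_{\alpha,H}$, for every prior $H$ on $[0,1]$.*

*(b) Let $0<\theta\le1$, and let $G$ be the prior on $[0,1]$ with $m_{0,G}=p_\alpha(\cdot|\theta,r)$ given by Theorem 1. Then*

$$\Delta=\theta-\int\vartheta\,dG(\vartheta)=\theta-\int_0^1\frac{(r+1)v^r\theta}{1+\alpha\theta(1-v)}\,dv>0,$$

*and for every $n$ and every estimator $\theta_n$,*

$$\max\{S_{\alpha,\delta_\theta}(\theta_n),\,S_{0,G}(\theta_n)\}\ge L_\gamma(-\Delta/2)>0.$$

**Proof** Part (a) follows from Theorem 1(iii).

For (b), compute $ET_r(X)$ by Lemma 3 in each of the two models. This gives the formula for $\Delta$. The data have the same law in both models, so $\bar\theta=E\theta_n$ is the same in both. We may assume it is finite, since otherwise both regrets are infinite.

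The first Bayes rule is the constant $\theta$. By Jensen's inequality the second is at most the posterior mean, so $E\theta_{0,G}(X)\le\theta-\Delta$. Jensen's inequality in (9) bounds the two regrets below by $L_\gamma(\bar\theta-\theta)$ and $L_\gamma(\bar\theta-E\theta_{0,G}(X))$.

Either the first argument is at most $-\Delta/2$, or the second is at least $\Delta/2$. Since $L_\gamma(\Delta/2)\ge L_\gamma(-\Delta/2)$, the bound follows. $\Box$

## 5. ASYMPTOTIC OPTIMALITY WITH TWO NUMBERS OF ANCESTORS

Let $r'>r$. The past data are now independent, identically distributed pairs $(X_i,Y_i)$, $i=1,\ldots,n$. Here $X_i$ is a total progeny from $r$ ancestors and $Y_i$ is one from $r'$ ancestors. The dependence within a pair is arbitrary. This covers two independent samples. It also covers the scheme of [16], in which $Y_i$ is $X_i$ plus the progeny of further ancestors in the same environment.

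Our first result needs no parametric assumption. Each outbreak has its own infectiousness distribution $F$ on $[0,\infty)$. Given $F$, each individual independently draws $\xi$ from $F$ and has Poisson$(\xi)$ offspring. There is no superspreading when $F$ is degenerate.

**Theorem 5** *Let $F$ be random with mean at most one, and let it have the same distribution for $X_i$ and for $Y_i$. Then*

$$D=E\{T_{r'}(Y_1)-T_r(X_1)\}\ge0,$$

*with equality if and only if $F$ is almost surely degenerate. For $0<\eta<1$, the test that rejects degeneracy when*

$$\frac1n\sum_{i=1}^n\{T_{r'}(Y_i)-T_r(X_i)\}>\sqrt{\frac{8\ln(1/\eta)}n}$$

*has level $\eta$ for every $n$, and is consistent against every alternative in this model.*

**Proof** Given $F$, we have $f(v)=\int e^{-(1-v)\xi}dF(\xi)$. Lemma 3 and integration by parts give

$$D=E\int_0^1(v^{r+1}-v^{r'+1})(\ln f)''(v)\,dv.$$

Here $(\ln f)''(v)$ is the variance of $\xi$ under the distribution proportional to $e^{-(1-v)\xi}dF(\xi)$. It is positive unless $F$ is degenerate. The summands of the test statistic lie in $(-2,2)$, so Hoeffding's inequality gives the level. The law of large numbers gives consistency. $\Box$

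In the setting of Theorem 3, $D$ is of order $\varepsilon^2$. Thus $O(\varepsilon^{-4})$ pairs suffice for detection, whereas with one number of ancestors no fixed power of $1/\varepsilon$ does.

We return to negative binomial offspring. For $\beta\ge0$ and $y\ge r'$ define

$$\phi_\beta(y)=\frac{(r'-r)y}{r'(y-r)}\prod_{j=0}^{y-r'-1}\Big(1-\frac r{y+\beta j}\Big),\qquad\Psi_n(\beta)=\frac1n\sum_{i=1}^n\big\{\phi_\beta(Y_i)-\mathcal I_{\{X_i=r\}}\big\},$$

where $\mathcal I$ denotes an indicator. Let $\alpha_n=\inf\{\beta\ge0:\Psi_n(\beta)\ge0\}$.

Given a bound $A$ on $\alpha$, let $(\hat\alpha,\hat G)$ be a measurable minimizer, over $\alpha\in[0,A]$ and priors on $[0,1]$, of the $\ell^2$ distance between $\big(m_{\alpha,G}(\cdot|r),m_{\alpha,G}(\cdot|r')\big)$ and the pair of empirical mass functions. For a present outbreak with $r$ ancestors put $\theta_n(x)=\theta_{\hat\alpha,\hat G}(x)$. Set $\theta_n(x)=0$ if the fitted probability of $x$ is zero.

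**Theorem 6** *Let $X_i$ and $Y_i$ have laws $m_{\alpha,G}(\cdot|r)$ and $m_{\alpha,G}(\cdot|r')$, where $\alpha\ge0$ and the prior $G$ on $[0,1]$ are unknown.*

*(a) If $G\ne\delta_0$, the two laws determine $(\alpha,G)$, and $\alpha_n-\alpha=O_P(n^{-1/2})$.*

*(b) For each fixed $A<\infty$, the estimator $\theta_n$ is uniformly asymptotically optimal:*

$$\lim_{n\to\infty}\ \sup_{0\le\alpha\le A}\ \sup_G\ S_{\alpha,G}(\theta_n)=0.$$

**Proof** (a) We use a negative binomial version of the shift in the number of ancestors that underlies the Bayes rule in [16]. From (2),

$$p_\alpha(r|\theta,r)\,p_\alpha(y-r|\theta,r'-r)=\phi_\alpha(y)\,p_\alpha(y|\theta,r')\qquad(y\ge r').$$

Since $\theta\le1$, the second factor on the left sums to one over $y$. Summing and integrating with respect to $G$ gives $P(X_1=r)=E\phi_\alpha(Y_1)$. So $\Psi(\beta)=E\Psi_n(\beta)$ vanishes at $\beta=\alpha$.

We have $0<\phi_\beta\le1$ and

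$$0\le\frac{\partial}{\partial\beta}\ln\phi_\beta(y)=\sum_{j=0}^{y-r'-1}\frac{rj}{(y+\beta j)(y-r+\beta j)}\le\frac r2.$$

The derivative is strictly positive for $y\ge r'+2$, and $P(Y_1\ge r'+2)>0$. Hence $\Psi$ is continuously differentiable with $\Psi'>0$, and $\alpha$ is its only zero.

By Lemma 1, $\alpha$ and $m_{\alpha,G}(\cdot|r)$ determine the integrals $\int t_\alpha^j\,(t_\alpha/u_\alpha)^r\,dG$ for all $j\ge0$. The map $t_\alpha$ is a homeomorphism of $[0,1]$, and $t_\alpha/u_\alpha$ extends to a positive continuous function there. By the Weierstrass theorem these integrals determine $G$.

Finally, $\Psi_n$ is nondecreasing and has pointwise variance at most $1/n$. For $h>0$, Chebyshev's inequality gives

$$P(\alpha_n>\alpha+h/\sqrt n)\le\frac1{n\Psi(\alpha+h/\sqrt n)^2}\longrightarrow\frac1{h^2\Psi'(\alpha)^2}.$$

The lower tail is empty if $\alpha=0$, and is bounded in the same way otherwise.

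(b) The set of parameters $\zeta=(\alpha,G)$ is compact when priors carry the weak topology. The two mass functions are pointwise continuous in $\zeta$. By Scheffé's lemma they are continuous in $\ell^1$, and hence in $\ell^2$. The Bayes rule at $x$ is continuous in $\zeta$ wherever $m_\zeta(x|r)>0$.

By (a), two parameters with the same pair of mass functions are either equal or both have prior $\delta_0$. In each case their Bayes rules agree on the support. Put

$$\varrho(\zeta,\zeta')=\sum_xm_\zeta(x|r)\,L_\gamma\big(\theta_{\zeta'}(x)-\theta_\zeta(x)\big).$$

Take sequences $\zeta_j,\zeta_j'$ whose pairs of mass functions are at distance tending to zero. Along any subsequence on which both converge, the preceding facts and the boundedness of the rules give $\varrho(\zeta_j,\zeta_j')\to0$. By compactness, $\varrho$ is therefore uniformly small when that distance is small.

The empirical pair has mean squared $\ell^2$ error at most $2/n$. The fitted pair is at most twice as far from the true one, so its mean squared error is at most $8/n$. Since $\varrho$ is bounded, (9) completes the proof. $\Box$

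The assumption of a common prior cannot be dropped. If the prior may depend freely on the number of ancestors and $k\ge1/12$, Theorem 1 applies to each number of ancestors separately, and the confounding returns.

## 6. NUMERICAL EXAMPLES

Take $r=1$ and $\gamma=3$. Each row of Table 1 starts from a negative binomial process with fixed $\theta$ and $k$, and describes the Poisson model that has exactly the same outbreak sizes. The atom is computed from (7). By Theorem 4, the mean of the prior is

$$\int\vartheta\,dG(\vartheta)=2k\Big\{\Big(1+\frac k\theta\Big)\ln\Big(1+\frac\theta k\Big)-1\Big\}.$$

The first two rows use values close to those reported for monkeypox [1] and MERS [7].

| $\theta$ | $k$ | atom $\vartheta_0$ | mass of atom | mean of $G$ | regret bound $L_3(-\Delta/2)$ |
|---|---|---|---|---|---|
| 0.30 | 0.36 | 0.474 | 0.394 | 0.240 | 0.004 |
| 0.47 | 0.26 | 0.677 | 0.379 | 0.314 | 0.025 |
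| 0.50 | 1.00 | 0.590 | 0.626 | 0.433 | 0.005 |
| 0.90 | 0.10 | 0.968 | 0.295 | 0.312 | 0.296 |
| 1.00 | 0.10 | 1.000 | 0.302 | 0.328 | 0.373 |

Table 1: Poisson models with the same outbreak sizes as negative binomial ones.

The two explanations describe different epidemics. In the last row, one has strong superspreading and every outbreak critical. The other has no superspreading, about 30% of outbreaks critical, and a mean reproduction number of about one third. No number of single-ancestor outbreak sizes can decide between them. In the range of Theorem 1, evidence for superspreading drawn from such sizes alone therefore rests on restricting how the reproduction number varies between outbreaks. Theorems 5 and 6 show how outbreaks with a second number of ancestors can replace that restriction.
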